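# Minimax limits of cost-weighted surrogate losses for regression level set estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual surrogate for classification with example-dependent costs multiplies a classification loss by the cost of each example. We determine the best rate attainable by learning rules that access the data only through such losses. We assume bounded costs that may vanish, a Hölder regression function of order $r\ge1$ in dimension $d\ge2$, a margin exponent $\kappa\le d$, and an unknown design satisfying the strong density condition. When the constants defining this model are large enough, our upper and lower bounds agree up to logarithmic factors. The rate is polynomially slower than that of plug-in regression whenever $r>\lceil1/\kappa\rceil$, and it never reaches $1/n$. As a function of $\kappa$, its exponent has a flat stretch ending at $1/j$ for every positive integer $j<r$. The lower bound allows any classification loss, hypothesis class and optimizer, and the upper bound uses the hinge loss.

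## 1 Introduction

Let $(X,Z)\in\mathcal X\times\mathbb R$ be a random pair and $\gamma$ a threshold. In cost-sensitive classification with example-dependent costs, a decision function $f$ pays $|Z-\gamma|$ when $f(X)$ and $Z-\gamma$ differ in sign. Write $R_\gamma(f)$ for the expected payment, $R^*_\gamma$ for its infimum, and $h(x)=E[Z\mid X=x]$. The regret of $f$ is (Scott, 2011, Lemma 1)

$$\mathcal E(f):=R_\gamma(f)-R_\gamma^*=E\big[|h(X)-\gamma|\,1_{\{\operatorname{sign}f(X)\ne\operatorname{sign}(h(X)-\gamma)\}}\big].$$

To each classification loss $L$, Scott (2011) associates the surrogate

$$L_\gamma(z,f(x))=|z-\gamma|\,L(\operatorname{sign}(z-\gamma),f(x)),\tag{1}$$

and bounds $\mathcal E(f)$ in terms of the surrogate regret $R_{L_\gamma}(f)-R^*_{L_\gamma}$. He proposes these bounds as a basis for designing and analyzing algorithms. We ask how well any such algorithm can do, allowing for better losses, sharper regret bounds and unlimited computation.

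Our starting point is that (1) vanishes identically when $z=\gamma$. Define

$$O_i=\begin{cases}(X_i,Z_i),&Z_i\ne\gamma,\\ \ast,&Z_i=\gamma.\end{cases}$$

Call a rule *surrogate-based* if it is a measurable, possibly randomized, function of $O_1,\dots,O_n$. This includes every rule that accesses the sample only through the maps $f\mapsto L_\gamma(Z_i,f(X_i))$, for any number of losses $L$. Examples are weighted support vector machines, boosting over a fixed base class, gradient descent on a network, and direct minimization of the empirical cost. Each may be tuned by cost-weighted cross-validation.

Zero costs are common. With $\gamma=0$, they occur when $Z$ is the difference between the 0/1 losses of two predictors, and in outcome weighted learning (Zhao et al., 2012) with a binary outcome. Ignoring these examples looks harmless, since either decision is equally good on them.

We show that ignoring them changes the minimax rate. If $p$ is the density of $X$, the remaining examples identify the product $(h-\gamma)p$ but not its factors. A bounded change in $p$ can hide a shift in $h$ everywhere except very near the decision boundary. Regression can locate the boundary by extrapolating from examples farther away, whereas a surrogate-based rule cannot.

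The main results are Theorems 1 and 2, which give the exact exponent for surrogate-based rules under the Hölder, margin and strong density conditions of Section 3. For margin exponent $1$ the rate is $n^{-2r/(3r+d-1)}$ up to logarithms, against $n^{-2r/(2r+d)}$ for plug-in regression. Theorems 3 and 4 show that a gap remains when $h$ is affine, and when the design has full support and fewer than $r-1$ derivatives.

Section 2 discusses earlier work. Section 3 states the results, Section 4 discusses their scope, and Section 5 proves them.

## 2 Related Problems

**Plug-in classification.** Audibert and Tsybakov (2007) showed that local polynomial plug-in rules can converge faster than $1/n$. They contrast this with lower bounds for models that constrain only the decision set, such as that of Mammen and Tsybakov (1999), so their comparison involves two different models. We compare two families of rules within one model. At margin exponent $1$, our exponent equals the Mammen–Tsybakov exponent for boundaries of smoothness $r$.

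**Policy learning.** The closest work is Hu et al. (2022). For parametric $h$, and up to logarithms, they obtain regret $n^{-(1+\kappa)/2}$ for regression and $n^{-(1+\kappa)/(2+\kappa)}$ for empirical cost minimization. Their lower bound of the latter order ranges over distributions whose optimal policy lies in a given class, without requiring $h$ to be in the parametric model. Cube-root behavior of particular empirical minimizers is classical (Kim and Pollard, 1990). Bennett and Kallus (2020) show that weighted surrogate minimization can be inefficient in asymptotic variance. Our lower bounds keep $h$ in the model, concern the exponent, and cover all surrogate-based rules.

**Reweighting and label-dependent costs.** Zadrozny et al. (2003) observed that cost weighting amounts to a change of measure, and implemented it by rejection sampling. Proposition 1 shows that this reduction loses information even when zero costs have probability zero. For costs that depend only on the label, minimax lower bounds are given by Kamalaruban and Williamson (2018). In that setting no example has zero cost, and our effect is absent.

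**Binary response models.** The device of concealing a displaced boundary with a positive nuisance factor appears in the study of binary response with unknown heteroscedasticity (Horowitz, 1993). Here the design density acts as that factor. Theorem 4 parallels Horowitz's dependence of the rate on the smoothness of the nuisance.

## 3 Minimax Regret Bounds

Let $\mathcal X=[-1,1]^d$ with $d\ge2$, and let the $n\ge2$ examples be i.i.d. We translate $Z$ so that $\gamma=0$, and assume $|Z|\le1$. Lebesgue measure is written $|\cdot|$. For $r>0$, the bound $\|g\|_{C^r}\le K$ means that the partial derivatives of $g:\mathbb R^d\to\mathbb R$ of order at most $k=\lceil r\rceil-1$ are bounded by $K$, and that those of order $k$ are $(r-k)$-Hölder with constant $K$.

For $r\ge1$, $0<\kappa\le d$ and $K\ge1$, let $\mathcal P(r,\kappa,K)$ be the class of distributions satisfying the following conditions.

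**(H)** Some version of $h$ extends to $\mathbb R^d$ with $\|h\|_{C^r}\le K$.

**(M)** $P(|h(X)|\le t)\le Kt^\kappa$ for all $t>0$.

**(S)** $X$ has a density $p$ that vanishes off a compact set $S\subset\mathcal X$, with $1/K\le p\le K$ on $S$. Moreover, $|S\cap B(x,\ell)|\ge\ell^d/K$ for all $x\in S$ and $0<\ell\le1$.

Condition (M) is the hypothesis of Proposition 1 of Scott (2011), with noise exponent $\alpha=\kappa/(1+\kappa)$. Condition (S) is the strong density condition of Audibert and Tsybakov (2007).

Define

$$\rho(a,\kappa)=\frac{1+\kappa}{2+\kappa+(d-a\kappa)/r}=\frac{r(1+\kappa)}{2r+d+(r-a)\kappa}.$$

Our benchmark is Theorem 3.3 of Audibert and Tsybakov (2007). It states that for labels in $\{-1,1\}$ with conditional mean $h$, under (H), (M) and (S), a local polynomial plug-in rule satisfies

$$E\,\mathcal E(\hat f)\le Cn^{-r(1+\kappa)/(2r+d)}=Cn^{-\rho(r,\kappa)}.\tag{2}$$

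Replacing each $Z_i$ by a random sign with mean $Z_i$ preserves $h$. Hence (2) is attainable uniformly over $\mathcal P(r,\kappa,K)$.

Now put $j=\lfloor1/\kappa\rfloor$, $a=\min(j+1,r)$, and

$$\rho^*=\begin{cases}\min\{\rho(a,\kappa),\ \rho(j,1/j)\},&\text{if }1\le j<r,\\ \rho(a,\kappa),&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $d\ge2$, $r\ge1$ and $0<\kappa\le d$. There exist $K_0,c>0$, depending only on $d,r,\kappa$, such that for all $K\ge K_0$, all $n$, and every surrogate-based rule $\hat f$,*

$$\sup_{\mathcal P(r,\kappa,K)}E\,\mathcal E(\hat f)\ge c\,n^{-\rho^*}.$$

**Theorem 2.** *Let $d,r,\kappa$ be as in Theorem 1, and let $L$ be the hinge loss. There is a surrogate-based rule $\hat f$, depending only on $n$, $d$ and $\lceil r\rceil$, such that for every $K\ge1$ and every distribution in $\mathcal P(r,\kappa,K)$,*

$$E\,\mathcal E(\hat f)\le E\big[R_{L_0}(\hat f)-R^*_{L_0}\big]\le C\,n^{-\rho^*}\log^4n,$$

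*where $C$ depends only on $d,r,\kappa,K$.*

The rule in Theorem 2 makes one pass of multiplicative updates on the weighted hinge loss. Thus the hinge loss, with Scott's linear regret bound, already gives the best exponent available from losses of the form (1). That exponent can be smaller than the benchmark.

**Corollary 1.** *In the setting of Theorem 1, $\rho^*<1$. If $r>\lceil1/\kappa\rceil$, then $\rho^*<\rho(r,\kappa)$, so every surrogate-based rule is suboptimal over $\mathcal P(r,\kappa,K)$ by a power of $n$.*

By contrast, (2) is faster than $1/n$ when $r(\kappa-1)>d$.

The dependence on $\kappa$ is also unusual. For each positive integer $j<r$ we have $\rho(\min(j+1,r),1/j)>\rho(j,1/j)$. Hence $\rho^*$ is constant on an interval with right endpoint $1/j$. For example, when $d=r=2$ the plug-in exponent is $(1+\kappa)/3$, while

$$\rho^*=\begin{cases}(1+\kappa)/3,&0<\kappa\le5/7,\\ 4/7,&5/7\le\kappa\le1,\\ 2(1+\kappa)/(6+\kappa),&1\le\kappa\le2.\end{cases}$$

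The flat stretches arise because, below order $r$, a smooth function can vanish only to integer order.

The gap does not need a nonparametric model. Let $\mathcal P_{\rm aff}(\kappa,K)$ be defined by (M), (S), and the requirement that $h$ be affine with coefficients bounded by $K$.

**Theorem 3.** *Let $1\le\kappa\le d$, $\alpha=\kappa/(1+\kappa)$, and $K\ge K_0(d,\kappa)$. There exist $c,C>0$, independent of $n$, such that*

$$c\,n^{-1/(2-\alpha)}\le\inf_{\hat f}\sup_{\mathcal P_{\rm aff}(\kappa,K)}E\,\mathcal E(\hat f)\le C\Big(\frac{\log n}{n}\Big)^{1/(2-\alpha)},$$

*where the infimum is over surrogate-based rules. Ordinary least squares has expected regret at most $Cn^{-1/(2-2\alpha)}$ on the same class.*

The new part of Theorem 3 is the lower bound, as the two upper rates are those of Hu et al. (2022). The rate $n^{-1/(2-\alpha)}$ is exactly what Theorem 4 of Scott (2011) yields from a logistic or exponential surrogate regret of order $1/n$.

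The supports used to prove Theorems 1 and 3 have holes. The next result uses the whole cube and allows a smooth design.

**Theorem 4.** *Let $0\le\nu<r-1$ and $K\ge K_0(d,r,\nu)$. Let $\mathcal P_\nu$ consist of the distributions in $\mathcal P(r,1,K)$ for which $S=\mathcal X$ and, if $\nu>0$, $p|_{\mathcal X}$ has an extension with $C^\nu$ norm at most $K$. There exists $c>0$, independent of $n$, such that every surrogate-based rule satisfies*

$$\sup_{\mathcal P_\nu}E\,\mathcal E(\hat f)\ge c\,n^{-2/\left(2+\frac{d-1}{r}+\frac1{1+\nu}\right)}.$$

This is polynomially slower than (2) for every $\nu<r-1$. At $\nu=0$ it matches Theorem 2.

Finally, consider one round of cost-proportionate rejection sampling. Example $i$ is kept with probability $|Z_i|$, and only the kept pairs $(X_i,\operatorname{sign}Z_i)$ are passed to an arbitrary learner.

**Proposition 1.** *For rules of this form, the lower bounds of Theorems 1, 3 and 4 remain valid when the classes are restricted to distributions for which $Z$ given $X$ has a Lebesgue density bounded by $32$.*

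## 4 Conclusions

Surrogate regret bounds guarantee that cost weighting preserves the optimal decision. Our results show that it need not preserve the information required to learn that decision at the optimal rate. In the model of Section 3, no change of classification loss repairs this. A repair must use the locations of the zero-cost examples. Giving them random labels, as in the derivation of (2), is enough, although it adds noise.

The lower bounds are worst-case statements with an unknown design. They do not apply to procedures that use all the $X_i$ in preprocessing, for instance to fit a baseline. When zero costs have probability zero, we prove a lower bound only for rejection sampling. We have not determined the necessary logarithmic factors, or whether Theorem 4 is sharp for $\nu>0$.

## 5 Proofs

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,r,\kappa,\nu$ and, in the upper bounds, on $K$.

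We need three lemmas. The first builds distributions whose observations $O_i$ depend on $h$ and $p$ only through $hp$, and applies Assouad's method to them.

**Lemma 1.** *Let $S\subset\mathcal X$ be compact with $|S|\ge1/2$, let $T_1,\dots,T_N\subset S$ be disjoint, and let $\tau>0$. For $\sigma\in\{-1,1\}^N$, let $H_\sigma,\pi_\sigma$ be functions on $S$ with $|H_\sigma|\le2$ and $1/2\le\pi_\sigma\le2$, and put $G_\sigma=H_\sigma\pi_\sigma$. Assume that*

1. *$\sigma_lH_\sigma\ge\tau/2$ on $T_l$ for every $l$;*
2. *$\int_S(G_\sigma-G_{\sigma'})^2\le1/n$ whenever $\sigma$ and $\sigma'$ differ in one coordinate.*

*Then there are distributions $P_\sigma$ with $Z\in\{-1,0,1\}$, design density $p_\sigma=\pi_\sigma/\int_S\pi_\sigma$ on $S$, and regression function $\lambda_\sigma H_\sigma$ for constants $\lambda_\sigma\in[1/256,1/64]$, such that every surrogate-based rule satisfies*

$$\max_\sigma E_\sigma\,\mathcal E(\hat f)\gtrsim\tau\sum_l|T_l|.$$

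*Proof.* Put $m=1/(16|S|)$ and $\varepsilon=m/8$. Then $4m\le p_\sigma\le64m$ and $|\varepsilon G_\sigma|\le m/2$. Give $(X,Z)$ the density

$$\tfrac12\big(m\pm\varepsilon G_\sigma(x)\big)\ \text{ at }(x,\pm1),\qquad p_\sigma(x)-m\ \text{ at }(x,0),\qquad x\in S.$$

The marginal density of $X$ is $p_\sigma$. The regression function is $h_\sigma=\varepsilon G_\sigma/p_\sigma=\lambda_\sigma H_\sigma$, where $\lambda_\sigma=\varepsilon\int_S\pi_\sigma$ lies in the stated interval.

Let $\mu_\sigma$ be the law of $O_1$. It gives $\ast$ the mass $15/16$ for every $\sigma$, and has density at least $m/4$ on $S\times\{-1,1\}$. For neighboring $\sigma,\sigma'$,

$$\mathrm{KL}(\mu_\sigma\|\mu_{\sigma'})\le\chi^2(\mu_\sigma\|\mu_{\sigma'})\le\frac{2\varepsilon^2}{m}\int_S(G_\sigma-G_{\sigma'})^2\le\frac1{256n}.$$

By Pinsker's inequality, the $n$-fold products are within $1/2$ in total variation.

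Fix $x\in T_l$. The correct sign at $x$ is $\sigma_l$. Pairing the vectors $\sigma$ that differ only in coordinate $l$, we find that $\hat f(x)$ has the wrong sign with probability at least $1/4$ on average over $\sigma$. Also $|h_\sigma|p_\sigma=\varepsilon|G_\sigma|\ge\varepsilon\tau/4$ on $T_l$. Integrating over $x$ shows that the average regret is at least $(\varepsilon\tau/16)\sum_l|T_l|$. □

Next we define the rule of Theorem 2. It is the ML-Prod algorithm of Gaillard et al. (2014) for sleeping experts, followed by averaging. Sleeping experts are used similarly in multi-group learning by Tosh and Hsu (2022); see Sun et al. (2026) for fast rates in that setting.

Fix a degree $k$. Let $\mathcal A$ consist of the sets $\{x\in Q:g(x)\ge0\}$, where $Q$ is $\mathcal X$ or a dyadic subcube of side at least $n^{-2}$, and $g$ is a polynomial of degree at most $k$ with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Let $\mathcal T=\{2^{-i}:i\ge1,\ 2^{-i}\ge1/n\}$. An expert is a triple $e=(A,y,\eta)$ with $A\in\mathcal A$, $y\in\{-1,1\}$ and $8\eta\in\mathcal T$. The number $\mathsf M$ of experts satisfies $\log\mathsf M\lesssim\log n$.

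For $|f|\le1$, the weighted hinge loss is $L_0(z,f(x))=|z|-zf(x)$. Starting from $W_1(e)=1$, set

$$f_i(x)=\frac{\sum_e\eta W_i(e)1_A(x)\,y}{\sum_e\eta W_i(e)1_A(x)},\qquad W_{i+1}(e)=W_i(e)\big(1+\eta\,\xi_i(e)\big),$$

where

$$\xi_i(e)=1_A(X_i)\big[L_0(Z_i,f_i(X_i))-L_0(Z_i,y)\big]=1_A(X_i)Z_i\,(y-f_i(X_i)).$$

The weights stay positive because $|\eta\xi_i|\le1/8$, and the denominator is positive because $\mathcal X\in\mathcal A$. The output is $\hat f=n^{-1}\sum_{i\le n}f_i$. An example with $Z_i=0$ changes no weight, so the rule is surrogate-based.

For $U\subset\mathcal X$, define

$$\Delta(U)=E\int_U\big(|h|-h\hat f\big)\,dP_X.$$

The integrand lies in $[0,2|h|]$, and is at least $|h|$ where $\hat f$ has the wrong sign. Since $R^*_{L_0}=E|Z|-E|h(X)|$, the expected hinge regret equals $\Delta(\mathcal X)$, and it dominates $E\,\mathcal E(\hat f)$.

**Lemma 2.** *If $A\in\mathcal A$, $y\in\{-1,1\}$, $t\in\mathcal T$, and $yh\ge t/2$ on $A$, then $\Delta(A)\le16\log\mathsf M/(nt)$.*

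*Proof.* The definition of $f_i$ gives $\sum_e\eta W_i(e)\xi_i(e)=0$, so the total weight remains $\mathsf M$. Take $e=(A,y,\eta)$ with $\eta=t/8$. Using $\log(1+s)\ge s-s^2$ for $s\ge-1/2$,

$$\log\mathsf M\ge\log W_{n+1}(e)\ge\eta\sum_{i\le n}(\xi_i-\eta\xi_i^2).$$

We have $\xi_i^2\le2\cdot1_A(X_i)(1-yf_i(X_i))$. Given the past, the mean of $\xi_i-\eta\xi_i^2$ is therefore at least

$$\int_A(|h|-2\eta)(1-yf_i)\,dP_X\ge\frac12\int_A(|h|-hf_i)\,dP_X.$$

Taking expectations gives $\log\mathsf M\ge\eta n\Delta(A)/2$. □

The last lemma splits the region where $|h|$ is of order $t$ into pieces, and bounds both the volume and the covering number of each piece. The local scale we use is of the kind introduced by Fefferman and Phong (1978), and the covering estimate is in the spirit of Yomdin (1984). We also use the one-dimensional sublevel estimate (Carbery et al., 1999): if $g\in C^i$ and $|g^{(i)}|\ge\lambda$ on an interval, then within that interval

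$$|\{|g|\le s\}|\le C_i(s/\lambda)^{1/i}.\tag{3}$$

**Lemma 3.** *Assume (H), (M) and (S). Let $j,a$ be as in Section 3, and put $J=\min(j,r)$. For $0<t\le1/2$, put $b=t^{1/r}$, and let $\mathcal N(U)$ be the least number of balls of radius $b$ that cover $U$. The set $S_t=\{x\in S:t<|h(x)|\le2t\}$ is the union of a set $U_0$ and sets $U_\ell$, indexed by $\ell\in\{2b,4b,\dots\}$ with $\ell\lesssim1$, such that*

$$|U_0|\lesssim t^\kappa,\qquad\mathcal N(U_0)\lesssim b^{a\kappa-d},$$

$$|U_\ell|\lesssim\ell^{a\kappa}(t/\ell^a)^{1/J},\qquad\mathcal N(U_\ell)\lesssim\ell^{a\kappa-1}b^{1-d}\log(1/t).$$

*If $a=1$, only $U_0$ is present.*

*Proof.* Define

$$\ell(x)=\max_{1\le i<a}\ \max_{\|e\|=1}|\partial_e^ih(x)|^{1/(a-i)},$$

where $i$ ranges over integers and an empty maximum is $0$. By (H), $\ell(x)\lesssim1$. Let

$$U_0=\{x\in S_t:\ell(x)\le b\},\qquad U_\ell=\{x\in S_t:\ell/2<\ell(x)\le\ell\}.$$

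Since $a\le r$, we have $\|h\|_{C^a}\lesssim1$ and $t\le b^a$.

*Step 1: covering at scale $\ell$.* Let $c_1\in(0,1/2]$ be a constant to be chosen in Step 2. Take a maximal $c_1\ell$-separated subset of $U_\ell$. The open balls of radius $c_1\ell/2$ about its points are disjoint, and by (S) each has probability $\gtrsim\ell^d$. On these balls, Taylor's formula gives $|h|\le2t+C\ell^a\lesssim\ell^a$. By (M) there are $\lesssim\ell^{a\kappa-d}$ of them. Thus $U_\ell$ is covered by $\lesssim\ell^{a\kappa-d}$ balls $B(x,c_1\ell)$ with $x\in U_\ell$.

The same argument with $\ell=b$ bounds $\mathcal N(U_0)$. The bound on $|U_0|$ follows directly from (M) and (S). From now on assume $a>1$, so that $1\le J\le a$.

*Step 2: volume within one ball.* Fix one of the centers $x\in U_\ell$, and let $B=B(x,2c_1\ell)$. There are an integer $1\le i<a$ and a unit vector $e_0$ with $|\partial^i_{e_0}h(x)|\ge(\ell/2)^{a-i}$. For $1\le i'<a$, all partial derivatives of order $i'$ at $x$ are $O(\ell^{a-i'})$, by polarization. Taylor's formula for the derivatives of order $i$ then gives, for $x'\in B$ and unit vectors $e$,

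$$|\partial_e^ih(x')-\partial_{e_0}^ih(x)|\le C\big(\|e-e_0\|+c_1^{\min(1,a-i)}\big)\ell^{a-i},$$

with $C$ independent of $c_1$. For small enough $c_1$, there is consequently a spherical cap $\Gamma$ of fixed radius about $e_0$ such that

$$|\partial_e^ih|\gtrsim\ell^{a-i}\quad\text{on }B,\text{ for all }e\in\Gamma.\tag{4}$$

Apply (3) on the chords of $B$ parallel to $e_0$. Since $i\le J\le a$ and $t\le b^a\le\ell^a$,

$$|B\cap\{|h|\le32t\}|\lesssim\ell^d(t/\ell^a)^{1/i}\le\ell^d(t/\ell^a)^{1/J}\le\ell^{d-1}b.\tag{5}$$

Together with Step 1, this proves the bound on $|U_\ell|$.

*Step 3: covering within one ball.* Take a maximal $2c_1b$-separated subset of $U_\ell\cap B(x,c_1\ell)$. The open balls $D$ of radius $c_1b$ about its points are disjoint and lie in $B$. By Step 1, it suffices to show that their number is $\lesssim(\ell/b)^{d-1}\log(1/t)$.

Write $s_D=\sup_D|h|$. By (5), the number of balls with $s_D\le32t$ is $\lesssim(\ell/b)^{d-1}$.

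Suppose that $s_D>32t$. On $D$, the function $h$ is within $O(t)$ of its Taylor polynomial of degree $\lceil r\rceil-1$, and the two gradients are within $O(t/b)$. Equivalence of norms on polynomials gives $\sup_D\|\nabla h\|\lesssim s_D/b$. At the center of $D$ we have $|h|\le s_D/16$. Hence $D$ has two subsets of volume $\gtrsim b^d$, one on which $|h|\le s_D/8$ and one on which $|h|\ge s_D/2$.

The Lipschitz function $F=\log(1+|h|/t)$ differs by at least $\log(16/5)$ between these subsets. The $L^1$ Poincaré inequality therefore yields

$$\int_D\|\nabla F\|\gtrsim b^{d-1}.\tag{6}$$

On the other hand, by (4) and Rolle's theorem, $h$ has at most $i$ monotone pieces on any chord of $B$ with direction $e\in\Gamma$. The variation of $F$ along that chord is at most $2i\log(1+K/t)$. Thus $\int_B|\partial_eF|\lesssim\ell^{d-1}\log(1/t)$. Since $\int_\Gamma|e\cdot w|\,de\gtrsim\|w\|$ for every vector $w$, averaging over $\Gamma$ gives

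$$\int_B\|\nabla F\|\lesssim\ell^{d-1}\log(1/t).$$

Comparison with (6) bounds the number of remaining balls as required. □

### 5.1 Proof of Theorem 1

We prove the following claim.

*Let $a\in\{1,\dots,\lfloor r\rfloor\}\cup\{r\}$ and $q=a\kappa\le d$. Suppose that $q\ge1$ or $a=r$. Then, for large $K$, every surrogate-based rule has worst-case regret $\gtrsim n^{-\rho(a,\kappa)}$ over $\mathcal P(r,\kappa,K)$.*

The claim implies the theorem. For $a=\min(j+1,r)$, either $a\kappa>1$ or $a=r$. Also $a\kappa=\kappa\le d$ if $\kappa>1$, and $a\kappa\le1+\kappa\le d$ otherwise. When $1\le j<r$, the claim applies to the pair $(j,1/j)$ as well, and $\mathcal P(r,1/j,K)\subset\mathcal P(r,\kappa,K)$.

Write $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$. Let $\psi(u)=u^a$ if $a<r$, and $\psi(u)=\max(u,0)^r$ if $a=r$. For a large integer $M$, put

$$\delta=2^{-M},\qquad\tau=(\delta/4)^a,\qquad b=2^{-\lfloor aM/r\rfloor}.$$

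Then $\delta\le b$, $b^r\asymp\tau$ and $\delta^q\asymp\tau^\kappa$. The support will have the form $S=S_{\rm out}\cup T_1\cup\dots\cup T_N$.

*The support when $q\ge1$.* Put $\theta=(d-q)/(d-1)\in[0,1]$. Define families $\mathcal Q_i$ of closed dyadic cubes of side $2^{-i}$, starting from $\mathcal Q_0=\{[0,1]^{d-1}\}$. To form $\mathcal Q_i$, keep all children of each cube of $\mathcal Q_{i-1}$ if $\lfloor i\theta\rfloor>\lfloor(i-1)\theta\rfloor$, and keep one child of each otherwise. Then $\mathcal Q_i$ has $\asymp2^{i(d-q)}$ members. Let

$$S_{\rm out}=\bigcup_{i=0}^M\ \bigcup_{Q\in\mathcal Q_i}[2^{-i-1},2^{-i}]\times Q.$$

The $i$th layer has volume $\asymp2^{-iq}$, and the layer $i=0$ has volume $1/2$.

Choose $N\asymp b^{q-d}$ cubes $Q_1,\dots,Q_N\in\mathcal Q_{\lfloor aM/r\rfloor}$ at mutual sup-norm distance at least $b$. The largest parity class of grid positions will do. Let $T_l$ be the union of the boxes $[0,\delta/8]\times Q$ over the descendants $Q\in\mathcal Q_M$ of $Q_l$, and let $D_l=[0,b]\times Q_l$. All cubes of one generation have equally many descendants, so $|T_l|\asymp\delta^q/N$.

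We check the volume condition in (S). Each $x\in S$ lies in one of the boxes above, built on a cube $Q\in\mathcal Q_i$ and having all sides $\asymp2^{-i}$. That box gives $|S\cap B(x,\ell)|\gtrsim\ell^d$ for $\ell\le\sqrt d\,2^{-i}$. For larger $\ell\le1$, choose $i'\le i$ with $\ell/2<\sqrt d\,2^{-i'}\le\ell$, and let $Q'\in\mathcal Q_{i'}$ be the ancestor of $Q$. The cube $[0,2^{-i'}]\times Q'$ contains $x$, lies in $B(x,\ell)$, and has at least half of its volume in $S_{\rm out}$.

*The support when $q<1$.* Here $a=r$ and $b=\delta$. Take $M$ large enough that $2\delta^q\le1$. Let $S_{\rm out}=[\delta/2,1]\times[0,1]^{d-1}$. Let $T_l=D_l$ run through the cubes $z+[0,\delta]^d$, $z\in2\delta\mathbb Z^d$, that are contained in $[-2\delta^q,0]\times[0,1]^{d-1}$. Again $N\asymp b^{q-d}$ and $|T_l|\asymp\delta^q/N$.

The set $S$ is a union of cubes of side $\delta/2$, and every point of the enclosing box $[-2\delta^q,1]\times[0,1]^{d-1}$ is within $O(\delta)$ of one of them. This gives the volume condition in (S).

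*The functions.* In both cases, let $\phi_l$ be a translated and rescaled copy of a fixed smooth function with values in $[0,1]$. We take $\phi_l$ equal to $1$ on $D_l$ and supported in the open concentric cube of side $2b$. These supports are disjoint. Set

$$H_\sigma(x)=\psi(u)+\tau\sum_l\sigma_l\phi_l(x).$$

Then $|H_\sigma|\le2$ on $\mathcal X$. Multiplied by a fixed smooth cutoff equal to $1$ on $\mathcal X$, the function $H_\sigma$ has bounded $C^r$ norm, because $\tau\lesssim b^r$.

On $T_l$ we have $0\le\psi\le\tau/2$, so $\sigma_lH_\sigma\in[\tau/2,3\tau/2]$. On $S_{\rm out}$ we have $\psi\ge2\tau$, so $H_\sigma/\psi\in[1/2,3/2]$. Define

$$G_\sigma=\psi\ \text{ on }S_{\rm out},\qquad G_\sigma=\sigma_l\tau\ \text{ on }T_l,\qquad\pi_\sigma=G_\sigma/H_\sigma\in[2/3,2].$$

Thus the design cancels the perturbation exactly on $S_{\rm out}$.

For (M), the set $S\cap\{|H_\sigma|\le t\}$ is empty when $t<\tau/2$. For $\tau/2\le t\le1$ it is contained in

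$$\bigcup_lT_l\ \cup\ \big(S_{\rm out}\cap\{u\le(2t)^{1/a}\}\big),$$

which has volume $\lesssim\delta^q+t^{\max(q,1)/a}\lesssim t^\kappa$. Hence the distributions supplied by Lemma 1 belong to $\mathcal P(r,\kappa,K_0)$ for some $K_0$ independent of $M$.

Finally, if $\sigma$ and $\sigma'$ differ only in coordinate $l$, then

$$\int_S(G_\sigma-G_{\sigma'})^2=4\tau^2|T_l|\asymp\tau^{2+\kappa+(d-q)/r}.$$

Choose $M$ so that this is at most $1/n$ and of order $1/n$. Lemma 1 gives regret $\gtrsim\tau\delta^q\asymp\tau^{1+\kappa}\asymp n^{-\rho(a,\kappa)}$. □

### 5.2 Proof of Theorem 2

Use the rule defined before Lemma 2 with $k=\lceil r\rceil-1$. We may assume that $n$ exceeds a constant.

Fix $t\in\mathcal T$ and put $b=t^{1/r}$. Partition $\mathcal X$ into dyadic cubes of side $\asymp b$, small enough that on each cube $Q$ the function $h$ is within $t/8$ of a Taylor polynomial. For large $n$ the side is at least $n^{-2}$. The coefficients of these polynomials are bounded, and rounding coefficients to $n^{-2}\mathbb Z$ causes an error $O(n^{-2})\le t/8$.

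For each $Q$ and $y\in\{-1,1\}$, there is therefore an admissible polynomial $g$ within $t/4$ of $yh-3t/4$ on $Q$. The set $A=Q\cap\{g\ge0\}$ satisfies

$$Q\cap\{yh>t\}\subset A\subset\{yh\ge t/2\}.\tag{7}$$

By Lemma 2, $\Delta(Q\cap S_t)\lesssim\log n/(nt)$. A ball of radius $b$ meets $O(1)$ cubes, so for every measurable $U\subset S_t$,

$$\Delta(U)\lesssim\min\Big\{t|U|,\ \frac{\mathcal N(U)\log n}{nt}\Big\}.\tag{8}$$

Write $\rho=\rho^*$, which lies in $(0,1)$ because $a\kappa\le d$. We apply (8) to the pieces in Lemma 3, using $\min(V,V')\le V^{1-\rho}(V')^\rho$.

For $U_0$, apart from logarithms, the two terms are

$$V_0=t^{1+\kappa},\qquad V_0'=n^{-1}t^{-1-(d-a\kappa)/r}.$$

Since $\rho\le\rho(a,\kappa)$,

$$V_0^{1-\rho}(V_0')^\rho=n^{-\rho}\,t^{1+\kappa-\rho(2+\kappa+(d-a\kappa)/r)}\le n^{-\rho}.\tag{9}$$

For $U_\ell$, apart from logarithms, the two terms are

$$V_\ell=t\,\ell^{a\kappa}(t/\ell^a)^{1/J},\qquad V'_\ell=\frac{\ell^{a\kappa-1}b^{1-d}}{nt}.$$

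For fixed $t$, the product $V_\ell^{1-\rho}(V_\ell')^\rho$ is a multiple of a power of $\ell$. As $b\le\ell\lesssim1$, it suffices to bound it at $\ell=b$ and at $\ell=1$.

At $\ell=b$ we have $V'_\ell=V'_0$. Also $V_\ell\le V_0$, because $t\le b^a$ and $1/J\ge\kappa$. So (9) applies.

At $\ell=1$, the two terms are $V_0$ and $V_0'$ with $(a,\kappa)$ replaced by $(J,1/J)$. The calculation in (9) applies provided that $\rho\le\rho(J,1/J)$. If $j<r$, this is part of the definition of $\rho^*$. If $j\ge r$, then $\kappa\le1/r$, and $\rho=\rho(r,\kappa)\le\rho(r,1/r)$.

Each piece thus contributes $\lesssim n^{-\rho}\log^2n$. There are $O(\log n)$ pieces for each of the $O(\log n)$ values of $t$. Outside the sets $S_t$ we have $|h(X)|\le2/n$ almost surely, so the remainder contributes at most $4/n$. Hence $\Delta(\mathcal X)\lesssim n^{-\rho}\log^4n$. □

### 5.3 Proof of Corollary 1

Since $a\kappa\le d$, we have $\rho^*\le\rho(a,\kappa)\le(1+\kappa)/(2+\kappa)<1$.

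Suppose that $r>\lceil1/\kappa\rceil$. If $1/\kappa$ is an integer, then $\rho^*\le\rho(j,\kappa)$ with $j<r$. Otherwise $\rho^*\le\rho(a,\kappa)$ with $a=\lceil1/\kappa\rceil<r$. In both cases $\rho^*<\rho(r,\kappa)$, because $\rho$ is strictly increasing in its first argument on $[1,r]$. Now compare Theorem 1 with (2). □

### 5.4 Proof of Theorem 3

For the lower bound, use the construction of Section 5.1 with $a=1$ and $q=\kappa$, but take $N=1$, $Q_1=[0,1]^{d-1}$ and $\phi_1\equiv1$. Then $H_\sigma=u+\sigma\tau$ is affine and $|T_1|\asymp\tau^\kappa$. Conditions (M) and (S) are checked as before. The integral in Lemma 1 is $\asymp\tau^{2+\kappa}$. Taking $\tau$ of order $n^{-1/(2+\kappa)}$, with a small constant, gives regret $\gtrsim n^{-(1+\kappa)/(2+\kappa)}=n^{-1/(2-\alpha)}$.

For the upper bound, run the rule with $k=1$. Since $h$ is affine, (7) can be arranged with $Q=\mathcal X$. Therefore

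$$\Delta(S_t)\lesssim\min\{t^{1+\kappa},\ \log n/(nt)\}.$$

Summing the two geometric series over $t\in\mathcal T$, and adding $4/n$, gives the stated bound.

For least squares, let $\zeta=(1,X)$. Because $p\le K$, the smallest eigenvalue of $E[\zeta\zeta^T]$ is at least some $c(d,K)>0$. By Hoeffding's inequality, that of the empirical matrix is at least $c/2$ except with exponentially small probability. On this event the fitted function $\hat h$ satisfies

$$\sup_{\mathcal X}|\hat h-h|\lesssim\Big\|\frac1n\sum_i(Z_i-h(X_i))\zeta_i\Big\|.$$

The summands are bounded and centered, so the right side has $(1+\kappa)$th moment $O(n^{-(1+\kappa)/2})$. By (M), $\mathcal E(\hat h)\le K\sup_{\mathcal X}|\hat h-h|^{1+\kappa}$, and always $\mathcal E(\hat h)\le1$. It remains to note that $(1+\kappa)/2=1/(2-2\alpha)$. □

### 5.5 Proof of Theorem 4

For small $\tau$, put $b=\tau^{1/r}$ and $\omega=4\tau^{1/(1+\nu)}$. Then $4\tau\le\omega\le b$, since $1\le1+\nu<r$. Choose $N\asymp b^{1-d}$ cubes $Q_l\subset[-1,1]^{d-1}$ of side $b$, at mutual sup-norm distance at least $b$. Take bumps $\phi_l(v)$ as in Section 5.1, now in $d-1$ variables and equal to $1$ on $Q_l$.

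Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1/2,1/2]$ and to $1$ outside $[-1,1]$. Set

$$\Phi_\sigma(v)=\tau\sum_l\sigma_l\phi_l(v),\qquad H_\sigma=u+\Phi_\sigma,\qquad\pi_\sigma=1-\chi(u/\omega)\frac{\Phi_\sigma}{u+\Phi_\sigma},$$

with $\pi_\sigma=1$ for $|u|\le\omega/2$. For $|u|\ge\omega/2$ we have $|\Phi_\sigma/u|\le1/2$. There $\pi_\sigma$ is a convex combination of $1$ and $u/H_\sigma$, so $\pi_\sigma\in[2/3,2]$ everywhere.

Since $\omega\le b$, the derivatives of $\Phi_\sigma/u$ of order $i$ are $O(\tau\omega^{-1-i})$ on $\{|u|\ge\omega/2\}$. By the chain and product rules, the derivatives of $\pi_\sigma-1$ of order $i$ are $O(\tau\omega^{-1-i})=O(\omega^{\nu-i})$. When $\nu>0$, interpolating between the orders $\lceil\nu\rceil-1$ and $\lceil\nu\rceil$ shows that $\|\pi_\sigma\|_{C^\nu}\lesssim1$. Condition (H) holds after a cutoff, as before. Condition (M) holds with $\kappa=1$ because $\partial_uH_\sigma=1$.

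Apply Lemma 1 with $S=\mathcal X$ and $T_l=[-\tau/2,\tau/2]\times Q_l$. Its first hypothesis holds, and $\sum_l|T_l|\asymp\tau$. Moreover $G_\sigma=u+(1-\chi(u/\omega))\Phi_\sigma$, so for neighboring $\sigma,\sigma'$,

$$\int_{\mathcal X}(G_\sigma-G_{\sigma'})^2\lesssim\tau^2\omega b^{d-1}\asymp\tau^{2+\frac1{1+\nu}+\frac{d-1}r}.$$

Choose $\tau$ to make the last expression a small multiple of $1/n$. Lemma 1 gives regret $\gtrsim\tau^2$, which is the stated bound. □

### 5.6 Proof of Proposition 1

We change only the conditional law of $Z$ in Lemma 1. Put

$$h_\pm=\frac{m\pm\varepsilon G_\sigma}{2p_\sigma}\in\Big[\frac1{256},\frac3{16}\Big].$$

Given $X=x$, let $Z$ be uniform on $[0,4h_+(x)]$ or on $[-4h_-(x),0]$, each with probability $1/2$. Then $|Z|\le1$, the conditional density is at most $32$, and the regression function is still $h_+-h_-=\lambda_\sigma H_\sigma$.

Rejection sampling returns $(x,\pm1)$ with density $p_\sigma h_\pm=(m\pm\varepsilon G_\sigma)/2$, and otherwise rejects. Its output therefore has the law $\mu_\sigma$, and the rest of the proof of Lemma 1 is unchanged. All three lower bounds were derived from that lemma. □
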